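# Reconciling Bayesian Networks with Pairwise Markov Networks for Mixed Data: A Sharp Bound of 2r − 1 Parents

Claude

*Autonomous unpublished manuscript*

## Abstract

Moral graphs of mixed data can be learned by regression under two assumptions: each node is a linear or logistic regression on its parents, and the joint distribution is a pairwise Markov network. This letter asks when both can hold. We prove that a logistic node with $r$ levels avoids higher-order interactions only if it has at most $2r-1$ parents, all discrete. Equivalently, a positive latent class model with $r$ classes and $2r$ informative items is never an Ising model. The bound is attained for every $r$. For $r\ge 3$, the extremal node is unique up to one parameter and comes from Gauss quadrature for a lognormal law. For whole networks, we prove that a directed acyclic graph has a faithful distribution with pairwise ancestral marginals if and only if every discrete node obeys this restriction. In particular, every directed acyclic graph of in-degree at most three has a faithful Ising model, whereas a single collider with four parents has none.

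## 1. Introduction

A set of continuous and discrete variables can be modeled through regressions in two ways. A Bayesian network regresses each variable on its parents. The pairwise Markov network of Lee and Hastie (2015) regresses each variable on all the others. For gaussian data, the two descriptions always agree. For discrete data they need not, because the normalizing constant of a logistic regression couples all the parents of a node.

The $p$-learning algorithm of Xu, Jia, and Liang (2019) uses both descriptions. It learns the moral graph of a faithful Bayesian network whose conditional distributions are generalized linear models (GLMs). Its conditional independence tests are justified by assuming that the same distribution has the Lee–Hastie form. This raises a natural question: which Bayesian networks satisfy both assumptions?

A discrete node with two discrete parents causes no difficulty. With more parents, the coefficients must be tuned so that every higher-order interaction cancels. Counting equations does not decide when this is possible. For example, a three-level node with five binary parents has 12 coefficients and must satisfy 16 equations, yet it has solutions in which every parent matters.

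The related work falls into three groups. The first concerns interactions generated by logistic units. Neal (1992) compared sigmoid belief networks with Boltzmann machines. Younes (1996) and Montúfar and Rauh (2017) showed how the normalizing constant of a binary unit can produce prescribed interactions. By lemma 5 of the latter paper, one unit can approximate a pairwise function of arbitrarily many variables as its weights diverge. An obstruction to exact cancellation must therefore use the finiteness of the weights.

The second group concerns mixtures of product distributions. The Curie–Weiss model is a continuous mixture of products (Kac, 1968; see also Holland, 1990), and about $(k+1)/2$ latent classes suffice for a Rasch model with $k$ items (Lindsay, Clogg, & Grego, 1991). Our extremal example combines these two known facts. Lovitz and Petrov (2023) bounded the number of factors in which a minimal linearly dependent set of product tensors can vary, and their bound is one ingredient of our converse. To our knowledge, the converse itself, which assumes neither symmetry nor a particular interaction graph, is new, as is the classification of its equality case.

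The third group concerns faithfulness. Almost every discrete Bayesian network is faithful (Meek, 1995). Boeken, Forré, and Mooij (2024) extended this to conditional exponential families, under regularity conditions and provided that one faithful parameter exists. In our setting, existence is the difficulty. The usual argument keeps the arcs of one connecting path and switches off the others, but the arcs into an extremal node are forced to have equal strength. We give an argument that switches off whole nodes instead.

Section 2 fixes the terminology. Section 3 presents the results, with the longer proofs placed in the appendix. Section 4 gives examples, and section 5 discusses what remains open.

## 2. A Brief Review of the Two Models

Let $G$ be a directed acyclic graph (DAG) on a finite set $V$. Each variable $X_v$ is either continuous or discrete with levels $1,\dots,r_v$, where $r_v\ge2$. The parent set of $v$ is $Pa(v)$, and a node without parents is a *root*. A set of nodes is *ancestral* if it contains the parents of all its members. A distribution is *faithful* to $G$ if its conditional independencies are exactly the d-separations of $G$.

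The *features* are the continuous variables and the level indicators of the discrete variables. A function is *additive* if it is affine in the features, and *pairwise* if it is a polynomial of degree at most two in them. A distribution is pairwise if it has a positive density with a pairwise logarithm. This is the Lee–Hastie model, equation 3.1 of Xu et al. (2019). For binary variables, it is the Ising model.

A *GLM network* on $G$ has density $\prod_v q_v(x_v\mid x_{Pa(v)})$. For a continuous node, $q_v$ is gaussian with an additive mean and a constant variance. For a discrete node with $r$ levels, it has the form

$$
q(a\mid x)=\frac{e^{\eta_a(x)}}{Z(x)},\qquad Z(x)=\sum_{a=1}^r e^{\eta_a(x)},\tag{2.1}
$$

where the $\eta_a$ are real-valued and additive. We call $Z$ a *normalizer with $r$ terms*.

A variable is *active* in $Z$ if some difference $\eta_a-\eta_b$ depends on it, or equivalently if $q$ depends on it. Under faithfulness, every parent is active. A product of normalizers with $r$ and $r'$ terms is a normalizer with $rr'$ terms, and its active variables are those active in either factor.

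All terms in the log density of a GLM network are pairwise except possibly the log normalizers. Hence

$$
\text{a GLM network is pairwise}\iff \sum_{v\text{ discrete}}\log Z_v\ \text{ is pairwise}.\tag{2.2}
$$

Finally, we recall Gauss quadrature (Szegő, 1975, sections 3.3 and 3.4). Consider a law on the line with infinite support and finite moments. Exactly one law with at most $r$ atoms has the same moments up to order $2r-1$. Its atoms are the $r$ simple zeros of the $r$th orthogonal polynomial. They have positive weights and lie in the interior of the convex hull of the support.

## 3. Pairwise Bayesian Networks

### 3.1 A Single Node.

**Theorem 1.** *Let $Z$ be a normalizer with $r$ terms. If $\log Z$ is pairwise, then every active variable is discrete, and at most $2r-1$ variables are active.*

The proof is in section A.1. The exclusion of continuous parents is elementary and is familiar from conditional gaussian models (Lauritzen & Wermuth, 1989). The substance of the theorem is the count.

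The probability function of a latent class model with $r$ classes and positive response probabilities is a normalizer with $r$ terms. Thus, if such a model is pairwise, at most $2r-1$ of its items can distinguish between classes.

To attain the bound, let $N$ be standard normal, and put $Y_\epsilon=(e^{\epsilon N}-1)/\epsilon$, with $Y_0=N$. Let $y_1(\epsilon)<\dots<y_r(\epsilon)$ and $p_1(\epsilon),\dots,p_r(\epsilon)$ be the atoms and weights of its Gauss quadrature. Set $\theta_a(\epsilon)=\log(1+\epsilon y_a(\epsilon))$. Then

$$
\sum_{a=1}^r p_a(\epsilon)e^{\theta_a(\epsilon)s}=E(1+\epsilon Y_\epsilon)^s=e^{\epsilon^2s^2/2},\qquad s=0,1,\dots,2r-1.
$$

Given $k\le 2r-1$ discrete parents, choose nonconstant functions $\varphi_i(x_i)\in\{0,1\}$. Define the *quadrature kernel*

$$
q_\epsilon(a\mid x)=p_a(\epsilon)\exp\{\theta_a(\epsilon)s-\epsilon^2s^2/2\},\qquad s=\sum_{i=1}^k\varphi_i(x_i).\tag{3.1}
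$$

This is a logistic regression whose log normalizer $\epsilon^2s^2/2$ is pairwise. For $\epsilon\ne0$, every parent is active, so theorem 1 is sharp. When $r\ge3$, there is no other way to attain the bound.

**Theorem 2.** *Let $r\ge3$. Suppose that $\log Z$ in equation 2.1 is pairwise and that exactly $2r-1$ variables are active. Then, after the levels $a$ are relabeled, $q$ is the quadrature kernel for some $\epsilon>0$ and some $\varphi_1,\dots,\varphi_{2r-1}$.*

The proof is in section A.2. In particular, each parent of an extremal node acts through a split of its levels into two groups, and all parents act with the same strength.

### 3.2 Whole Networks.

The next theorem carries the bound over to arbitrary graphs. Ancestral marginals are natural here, since the moralization criterion for d-separation uses the moral graphs of ancestral sets.

**Theorem 3.** *For any DAG $G$ with given node types and numbers of levels, the following are equivalent:*

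*A. Every discrete node $v$ has only discrete parents, and $|Pa(v)|\le 2r_v-1$.*

*B. Some distribution faithful to $G$ has a pairwise marginal on every ancestral set.*

*Condition A also implies the following:*

*C. Some GLM network faithful to $G$ is pairwise.*

*D. Some distribution faithful to $G$ is pairwise.*

*Conversely, C implies A if no two discrete nodes share three parents. Further, D implies A if all nodes are discrete and no two share two parents.*

**Proof.** *A implies B, C, and D.* Use quadrature kernels at the discrete nodes and linear regressions at the continuous nodes. Each log kernel is pairwise, and every ancestral marginal is a product of kernels. Theorem 4 in section A.3 shows that the parameters can be chosen to give a faithful distribution.

*B implies A.* Let $v$ be discrete, and let $U$ be the set of its proper ancestors. The marginal log density on $U\cup\{v\}$ is pairwise. At $x_v=a$, it can therefore be written as $g(x_U)+\eta_a(x_U)$, with $g$ pairwise and $\eta_a$ additive. The marginal density on $U$ is $e^gZ$. This is also pairwise, so $\log Z$ is pairwise. Every parent of $v$ is active by faithfulness, and theorem 1 applies.

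*C implies A.* By equation 2.2, theorem 1 applies to $\prod_vZ_v$. Hence discrete nodes have only discrete parents.

Let $v$ be discrete with at least three parents. Let $D(v)$ be the set of discrete nodes, including $v$, that have at least three parents in $Pa(v)$. Fix all variables outside $Pa(v)$. For a discrete node $c\notin D(v)$, the function $\log Z_c$ now depends on at most two discrete variables and is therefore pairwise. Thus $\log\prod_{c\in D(v)}Z_c$ is pairwise, and theorem 1 gives

$$
|Pa(v)|\le 2\prod_{c\in D(v)}r_c-1.\tag{3.2}
$$

This bound holds for every DAG satisfying C. Under the stated hypothesis, $D(v)=\{v\}$.

*D implies A.* We use induction on $|V|$. Let $v$ have no children, and write the log density as $g+\eta_{x_v}$ as above. Only the parents of $v$ are active, so the other variables can be moved from the $\eta_a$ into $g$. Summing over $x_v$ gives

$$
e^gZ=\prod_{c\ne v}q_c .
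$$

Each factor $q_c$ involves at most two members of $Pa(v)$, namely $c$ itself and one shared parent. Fixing the variables outside $Pa(v)$ shows that $\log Z$ is pairwise. Theorem 1 gives the bound at $v$. The marginal $e^gZ$ is pairwise and faithful to $G-v$, so induction applies. □

**Corollary 1.** *Every DAG of in-degree at most $2r-1$ has a faithful pairwise distribution on variables with $r$ levels. A polytree has such a distribution if and only if its in-degree is at most $2r-1$.*

### 3.3 Validity of the Regression Tests.

A regression test might remain valid even when the regression is misspecified. The next result shows that, without the pairwise assumption, one additional node suffices to break it. The argument follows the idea of conditional moment tests (Bierens, 1990).

Given a discrete GLM network and a node $u$, add a binary logistic node $Y$ with parent set $V\setminus\{u\}$. Then $Y$ lies outside the Markov blanket of $u$. Let $\beta$ be the population coefficient vector of $Y$ in the logistic regression of $X_u$ on all other variables.

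**Proposition 1.** *The original network is pairwise if and only if $\beta=0$ for every such $u$ and $Y$.*

**Proof.** If the network is pairwise, the regression is correctly specified, so $\beta=0$.

Suppose that it is not pairwise. If every full conditional had the form of equation 2.1, all mixed differences of the log density in three distinct variables would vanish, and the network would be pairwise. Hence the regression of some $X_u$ on $X_{-u}=X_{V\setminus\{u\}}$ is misspecified. Its population fit $\hat q$ exists because all cells have positive probability. For some level $a$, the residual

$$
e(x)=P(X_u=a\mid X_{-u}=x)-\hat q(a\mid x)
$$

is nonzero at some point $x^\circ$. If $\beta=0$, the score equation for $Y$ requires $E[Ye(X_{-u})]=0$.

Give $Y$ the log odds $t\{1/2-d(X_{-u},x^\circ)\}$, where $d$ is Hamming distance. As $t\to\infty$, the expectation tends to $P(X_{-u}=x^\circ)e(x^\circ)\ne0$. Thus $\beta\neq0$ for large $t$. □

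## 4. Examples

In the first three examples, the parents are coded as $\sigma_i=\pm1$, and $M$ denotes their sum.

### 4.1 A Binary Node with Three Parents.

Let $Z=2\cosh(w_1\sigma_1+w_2\sigma_2+w_3\sigma_3)$. Its logarithm is an even function, so it has no cubic term. Since the weights are arbitrary, theorem 2 does not extend to $r=2$.

### 4.2 A Three-Level Node with Five Parents.

Put $\omega=1+\sqrt2$. For $M=\pm1,\pm3,\pm5$,

$$
\omega^{M}+6\sqrt2+\omega^{-M}=8\sqrt2\cdot2^{(M^2-1)/8}.
$$

The left side is a normalizer with three terms, and the logarithm of the right side is pairwise.

### 4.3 Two Nodes with Shared Parents.

Let two binary nodes share four root parents and have normalizers $2\cosh(wM\pm b)$, where $\cosh 2b=8$ and $\cosh4w=19$. For $M=0,\pm2,\pm4$, the product of the normalizers is

$$
2(\cosh2b+\cosh2wM)=18\cdot3^{M^2/4}.
$$

The network is therefore pairwise, although it violates condition A.

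It is also faithful for almost all root probabilities. Each required dependence follows from the nonvanishing of a polynomial in these probabilities, which can be checked with all but one or two roots frozen. A free root is then dependent on each child, whether or not the other child is observed, and it makes the two children dependent. Two free roots are dependent given either or both children, since $\log\cosh$ is strictly convex. Hence C does not imply A without some restriction on shared parents.

### 4.4 The AR(2) Designs.

In the AR(2) networks simulated by Xu et al. (2019), each node depends on its two predecessors. The binary version is pairwise by equation 2.2. The mixed version is pairwise only if all binary nodes precede all continuous nodes. With randomly assigned types, it thus lies outside the pairwise model with overwhelming probability. The good performance reported for that design is evidence of robustness beyond the assumptions of the consistency theorem.

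## 5. Discussion

We have shown that $2r-1$ is the exact number of parents that an $r$-level logistic node can have without creating higher-order interactions. We have classified the extremal nodes for $r\ge3$ and shown that nodes obeying the bound can be assembled faithfully on any DAG.

These results concern exact compatibility. With weak signals, the higher-order interactions are small and may have little effect at practical sample sizes.

Two questions remain open. First, when discrete nodes share three or more parents, their interactions can cancel one another. Conditions A and B remain equivalent, but for condition C we have only the necessary bound in equation 3.2, and we do not know whether it is sharp. Second, we do not know the analogue of $2r-1$ when interactions of a fixed order above two are allowed.

## Appendix: Proofs of the Bound, Uniqueness, and Faithfulness

### A.1 The Bound.

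For functions $f_i$ and a set $S$ of indices, write $f^S=\prod_{i\in S}f_i$. Let $\Omega$ be a finite set carrying nonzero real weights $c(\omega)$ and finitely many real functions $f_i$. Call a nonempty set $K\subseteq\Omega$ *balanced* if

$$
\sum_{\omega\in K}c(\omega)f^S(\omega)=0\quad\text{for every }S,\text{ including }S=\emptyset .
$$

Removing a proper balanced subset from a balanced set leaves a balanced set. Hence every balanced set can be partitioned into minimal ones.

The inequality in lemma 1 is the circuit bound of Lovitz and Petrov (2023). We include a proof because we also need the equality case. Similar dimension arguments appear in Mirandola and Zémor (2015) and Gordon and Schulman (2022).

**Lemma 1.** *Let $K$ be a minimal balanced set, and let $I$ index the functions that are nonconstant on $K$. Then $|I|\le|K|-2$. If equality holds, then $1,f_i,f_j,f_if_j$ are linearly dependent on $K$ for all distinct $i,j\in I$.*

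**Proof.** For $S\subseteq I$, let $W_S$ be the span of the functions $f^U$, $U\subseteq S$, restricted to $K$.

Suppose that $W_{S\cup\{i\}}=W_S$ for some $i\in I\setminus S$. Then $f_iW_S\subseteq W_S$. Multiplying by monomials in the remaining functions gives $f_iW_{I\setminus\{i\}}\subseteq W_{I\setminus\{i\}}$. Hence $W_I=W_{I\setminus\{i\}}$, and this space is closed under multiplication by any polynomial in $f_i$. The indicator of a level set of $f_i$ is such a polynomial. Since $c$ annihilates $W_I$, that level set is balanced, which contradicts minimality.

Thus the dimension increases each time an index is added, in any order. It starts at $1$ and ends at $\dim W_I\le|K|-1$, which gives the inequality. In the case of equality, each step adds exactly one dimension, so $\dim W_{\{i,j\}}=3$. □

Now let $T_1,\dots,T_k$ be positive, nonconstant random variables on $\{1,\dots,r\}$, where $a$ has probability $p_a>0$. Assume that there are numbers $\lambda_{ij}=\lambda_{ji}>0$ such that

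$$
E\,T^S=\prod_{i,j\in S,\ i<j}\lambda_{ij}\quad\text{for all }S\subseteq\{1,\dots,k\}.\tag{A.1}
$$

Then $ET_i=1$ and $\operatorname{Cov}(T_i,T_j)=\lambda_{ij}-1$ for $i\neq j$. Call $i$ and $j$ *neighbors* if $\lambda_{ij}\ne1$.

For a fixed index $l$, put $\Omega=\{1,\dots,r\}\times\{0,1\}$, and for $i\ne l$ define

$$
c(a,0)=p_aT_l(a),\quad c(a,1)=-p_a,\quad f_i(a,0)=T_i(a),\quad f_i(a,1)=\lambda_{li}T_i(a).\tag{A.2}
$$

For $l\notin S$, equation A.1 gives $E[T_lT^S]=\big(\prod_{i\in S}\lambda_{li}\big)E\,T^S$. This says that $\Omega$ is balanced.

**Lemma 2.** *Under equation A.1, $k\le2r-1$. If $k=2r-1$, then some index has at least two neighbors, and for every such index $l$, the set $\Omega$ is a minimal balanced set.*

**Proof.** We use induction on $k$. Suppose first that every index has at most one neighbor. Then at least $k/2$ of the $T_i$ are mutually uncorrelated. Their centered versions are nonzero and orthogonal in a space of dimension $r-1$, so $k\le2r-2$.

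Otherwise, let $l$ be any index with at least two neighbors. Partition $\Omega$ into $m$ minimal balanced sets, called *pieces*. Take the finest partition of $\{1,\dots,r\}$ into *blocks* such that each piece lies in $B\times\{0,1\}$ for a single block $B$. Let $b\le m$ be the number of blocks.

We claim that if $i$ is a neighbor of $l$, then $f_i$ is nonconstant on some piece over each block. If $\lambda_{li}>1$, choose $a$ to maximize $T_i$ in the block. The piece containing $(a,1)$ has total weight zero, so it contains some $(a',0)$. Then

$$
f_i(a',0)\le T_i(a)<f_i(a,1).
$$

If $\lambda_{li}<1$, use the minimum instead. This proves the claim.

By lemma 1, there are at most $2r-2m$ pairs consisting of a piece and a function that is nonconstant on it. Two neighbors of $l$ each occur in at least $b$ such pairs. Therefore at most $2r-2m-2(b-1)$ of the functions are nonconstant on some piece.

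Let $J$ be the set of remaining indices other than $l$. An index $j\in J$ is not a neighbor of $l$, so $f_j(a,0)=f_j(a,1)=T_j(a)$. Since $f_j$ is constant on each piece, $T_j$ is constant on each block.

If $b=1$, then $J$ is empty, and

$$
k\le2r-2m+1.
$$

If $b\ge2$, the variables $T_j$, $j\in J$, satisfy equation A.1 on the space of blocks. Induction gives $|J|\le2b-1$. Since $m\geq 2$,

$$
k\le1+\{2r-2m-2(b-1)\}+(2b-1)=2r-2m+2\le2r-2 .
$$

Hence $k\le2r-1$, and equality forces $m=1$. □

**Proof of Theorem 1.** As a function of a continuous variable $x_i$, $\log Z$ is Lipschitz and is a polynomial of degree at most two. It is therefore affine. Its second derivative is the variance, under $q(\cdot\mid x)$, of the coefficient of $x_i$ in $\eta_a$. These coefficients are thus all equal, and $x_i$ is inactive.

Let $k$ variables be active, and fix all the others. For each active variable, choose two levels between which $(\eta_a)_{a\le r}$ changes by a nonconstant vector $w_i\in\mathbb R^r$. Code these levels as $0$ and $1$. Put

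$$
p_a=q(a\mid 0),\qquad \mu_i=\sum_ap_ae^{w_i(a)},\qquad T_i(a)=e^{w_i(a)}/\mu_i .
$$

If $x$ is the indicator vector of $S$, then

$$
\log E\,T^S=\log Z(x)-\log Z(0)-\sum_ix_i\log\mu_i .
$$

The right side has degree at most two on $\{0,1\}^k$, and it vanishes at zero and at the unit vectors. Hence equation A.1 holds, and lemma 2 gives $k\le2r-1$. □

### A.2 Uniqueness.

**Lemma 3.** *Assume equation A.1 with $r\ge3$ and $k=2r-1$. Then, for all $i$ and $j$, the variable $T_j$ is proportional to $T_i$ or to $1/T_i$.*

**Proof.** Let $l$ have at least two neighbors, let $i$ be one of them, and let $j\notin\{i,l\}$. By lemma 2, $\Omega$ is minimal. It has $2r$ points and carries $2r-2$ nonconstant functions, so lemma 1 gives a nontrivial relation

$$
\alpha f_if_j+\beta f_i+\gamma f_j+\delta=0\quad\text{on }\Omega .
$$

If $\alpha\delta\ne\beta\gamma$, then $f_j=h(f_i)$ for an invertible Möbius map $h$. In particular, $T_i$ and $T_j$ have the same level sets.

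If $\alpha\delta=\beta\gamma$, the relation factors. Since neither function is constant, it takes the form $(f_i-u)(f_j-u')=0$. For each $a$, the values $f_i(a,0)$ and $f_i(a,1)$ differ, so $f_j=u'$ at one or both of these points. If $\lambda_{lj}=1$, this would make $T_j$ constant. Hence $\lambda_{lj}\ne1$, and each factor vanishes at exactly one of the two points. Therefore

$$
(T_i(a),T_j(a))\in\{(u,\ u'/\lambda_{lj}),\ (u/\lambda_{li},\ u')\}.
$$

In this case, $T_i$ and $T_j$ again have the same level sets, and there are exactly two of them.

Let $r'$ be the number of values of $T_i$. All $2r-2$ variables other than $T_l$ are functions of $T_i$. Lemma 2 gives $2r-2\le2r'-1$, so $r'=r\ge3$. The factored case is thus impossible, and

$$
h(\lambda_{li}t)=\lambda_{lj}h(t)
$$

holds at three or more distinct values of $t$. Möbius maps that agree at three points are equal, so $h$ conjugates $t\mapsto\lambda_{li}t$ to $t\mapsto\lambda_{lj}t$. Neither map is then the identity, and $h$ must permute their fixed points $0$ and $\infty$. Hence $h(t)$ is proportional to $t$ or to $1/t$.

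This proves the assertion for all indices other than $l$. Any two of the corresponding variables are strictly monotone functions of each other, so they are correlated. Each of these indices therefore has at least two neighbors and can play the role of $l$. Since $k\ge5$, all pairs are covered. □

**Proof of Theorem 2.** Use the notation from the proof of theorem 1, and work with vectors in $\mathbb R^r$ modulo constant vectors. Lemma 3 gives $w_j=\pm w_i$ for every admissible choice of level pairs. Fix one choice, and put $w=w_1$.

Changing the chosen pair for one variable at a time shows that every nonzero increment of every variable equals $\pm w$. Three distinct vectors cannot have all their differences equal to $\pm w$. Hence each active variable contributes exactly two values, and

$$
\eta_a(x)=\eta_0(x)+\log \tilde p_a+w(a)s,\qquad s=\sum_i\varphi_i(x_i).
$$

Here $\eta_0$ is additive, the $\varphi_i$ are nonconstant and take values in $\{0,1\}$, and $\sum_a\tilde p_a=1$.

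Let $L(s)=\log\sum_a\tilde p_ae^{w(a)s}$. Since $\log Z$ is pairwise, the third differences of $L$ vanish on $\{0,\dots,2r-1\}$. Since $L$ is strictly convex and $L(0)=0$, we have $L(s)=\nu s+\epsilon^2s^2/2$ on this set, for some $\nu$ and some $\epsilon>0$.

The law with mass $\tilde p_a$ at $(e^{w(a)-\nu}-1)/\epsilon$ therefore has the same moments as $Y_\epsilon$ up to order $2r-1$. Uniqueness of Gauss quadrature gives equation 3.1. □

### A.3 Faithfulness.

Assume condition A. Put $\varphi_v=X_v$ for a continuous node and $\varphi_v=1\{X_v=r_v\}$ for a discrete node. For $A\subseteq V$, write $S_A=\sum_{u\in A}\varphi_u$.

Give each nonroot $v$ a parameter $\epsilon_v\in\mathbb R$, and set $\epsilon_v=0$ at the roots. With $s=S_{Pa(v)}$, use equation 3.1 at a discrete node and $N(\epsilon_vs,1)$ at a continuous node. Call the result the *quadrature network*. Setting $\epsilon_v=0$ gives the quadrature network of the graph with the arcs into $v$ deleted.

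The moments of $Y_\epsilon$ are analytic in $\epsilon$, including at zero, and its Hankel determinants are positive. Its orthogonal polynomials thus have analytic coefficients. Their zeros are simple, so $y_a(\epsilon)$ and $p_a(\epsilon)$ are analytic on $\mathbb R$.

Put $z_v=y_{X_v}(0)$ for a discrete node and $z_v=X_v$ for a continuous node. In either case, the ratio of the kernel at $\epsilon_v$ to the kernel at zero is $e^H$, where

$$
H=\epsilon_vH_1+\epsilon_v^2H_2+O(\epsilon_v^3),\qquad H_1=g_1+z_vs,\qquad H_2=g_2+g_3s-s^2/2.\tag{A.3}
$$

Here $g_1,g_2,g_3$ are functions of $X_v$. For a continuous node, these functions and the remainder are zero.

Fix $C\subseteq V$. We condition throughout on the values $X_w=r_w$ for discrete $w\in C$ and $X_w=1$ for continuous $w\in C$. Thus $z_w>0$ for all $w\in C$. This conditioning is indicated by the subscript $C$.

Conditional moments are ratios of finite sums of gaussian integrals, so they are analytic in the parameters and can be differentiated under the integral. We call an analytic function *nonzero* if it does not vanish identically. A product of nonzero analytic functions is nonzero.

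If $v\notin C$ is a discrete root, it affects the other nodes only through $\varphi_v$. Given $\varphi_v$, the variable $X_v$ is then independent of all other variables, with a law free of parameters. We write

$$
d_v=E(z_v\mid\varphi_v=1)-E(z_v\mid\varphi_v=0)>0 .
$$

**Lemma 4.** *If a root $v\notin C$ has a descendant in $C$, then $\operatorname{Var}_C(z_v)-1$ is nonzero.*

**Proof.** Take a shortest directed path $v=w_0\to\dots\to w_m=w$ from $v$ to $C$. Set all parameters off the path to zero, so that all nodes off the path become roots. The only parent of $w_j$ on the path is $w_{j-1}$.

Suppose that $v$ is discrete. Give $w_1,\dots,w_{m-1}$ positive parameters, and let $\pi=E_C\varphi_v$. By equation A.3, at $\epsilon_w=0$,

$$
\frac{\partial\pi}{\partial\epsilon_w}=z_w\operatorname{Cov}_C(\varphi_v,S_{Pa(w)}).
$$

Given the nodes off the path, the nodes $w_0,\dots,w_{m-1}$ form a Markov chain. In this chain, the conditional mean of $\varphi_{w_j}$ is affine in $\varphi_{w_{j-1}}$ with positive slope. This is immediate if $w_j$ is continuous. If $w_j$ is discrete, then $\varphi_{w_{j-1}}$ is binary, and the probability of the top level increases strictly with $s$ because that level has the largest $\theta_a$.

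Since $\varphi_v$ is independent of the nodes off the path, the covariance is positive. Thus $\pi$ takes infinitely many values. Moreover,

$$
\operatorname{Var}_C(z_v)=(1-\pi)\operatorname{Var}(z_v\mid\varphi_v=0)+\pi(1-\pi)d_v^2
$$

is a nonconstant polynomial in $\pi$. It cannot equal one identically.

Suppose that $v$ is continuous. Then the whole path is continuous. Given the values on $C\setminus\{w\}$, we have $X_w=\gamma X_v+U$, where $\gamma$ is the product of the path parameters and $U$ is independent of $X_v$. Let $f$ be the corresponding density of $X_w$. Gaussian integration by parts gives

$$
\operatorname{Var}_C(X_v)=1+\gamma^2(\log f)''(1).
$$

The density $f$ is a finite gaussian mixture whose components tend to $N(0,1)$ as the path parameters tend to zero. Hence $(\log f)''(1)\to-1$, and the variance is less than one for small nonzero path parameters. □

We use the walk form of d-connection (Shachter, 1998). A walk, which may repeat nodes and arcs, is *connecting* if its colliders lie in $C$ and all its other nodes lie outside $C$. Two subsets of $V\setminus C$ are d-connected given $C$ exactly when a connecting walk joins them. We allow walks of length zero, so overlapping sets are d-connected.

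**Lemma 5.** *If $A,B\subseteq V\setminus C$ are d-connected given $C$, then $\operatorname{Cov}_C(S_A,S_B)$ is nonzero.*

**Proof.** We use induction on the number of arcs. If there are none, the covariance is $\sum_{u\in A\cap B}\operatorname{Var}(\varphi_u)>0$.

Otherwise, choose a nonroot $v$ all of whose parents are roots, and obtain $G'$ by deleting the arcs into $v$. If $A$ and $B$ are d-connected in $G'$, set $\epsilon_v=0$ and apply induction. Assume from now on that they are not.

Every node of $R=(Pa(v)\cup\{v\})\setminus C$ is a root of $G'$. Let $R_A$ and $R_B$ be the sets of members of $R$ that are d-connected in $G'$ to $A$ and to $B$, respectively. Let $R_0$ be the rest of $R$. Connecting walks can be concatenated at a root outside $C$. Hence the sets

$$
A\cup R_A,\qquad B\cup R_B,\qquad R_0
$$

are disjoint, and each is d-separated from the union of the other two. They are therefore conditionally independent in the network on $G'$.

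A connecting walk from $A$ to $B$ in $G$ must use a deleted arc. Its segment before the first such arc ends at a node of $Pa(v)\cup\{v\}$. That node is a root of $G'$, so it is not a collider at this point of the walk, and it lies in $R_A$. Thus $R_A$ is nonempty, and likewise $R_B$.

Put $A'=R_A\setminus\{v\}$ and $B'=R_B\setminus\{v\}$. Then $s=S_{Pa(v)}$ is the sum of $S_{A'}$, $S_{B'}$, and a function of $X_{R_0}$. For the rest of the proof, moments without a subscript refer to the conditional law on $G'$. Let $\bar S_A$ and $\bar S_B$ be centered under this law, and put

$$
c_A=\operatorname{Cov}(S_A,S_{A'}),\qquad c_B=\operatorname{Cov}(S_B,S_{B'}).
$$

The conditional covariance in the network on $G$ is

$$
\frac{E[\bar S_A\bar S_Be^H]}{Ee^H}-\frac{E[\bar S_Ae^H]\,E[\bar S_Be^H]}{(Ee^H)^2}.\tag{A.4}
$$

*Case 1: $v\in R_A\cup R_B$.* By symmetry, take $v\in R_B$. Then $A'$ is nonempty. By independence, the coefficient of $\epsilon_v$ in expression A.4 is

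$$
E[\bar S_A\bar S_BH_1]=c_A\operatorname{Cov}(S_B,z_v).
$$

The last covariance equals $\operatorname{Cov}(S_B,\varphi_v)$ if $v$ is continuous and $d_v\operatorname{Cov}(S_B,\varphi_v)$ if $v$ is discrete. Both factors are nonzero by induction.

*Case 2: $v\notin R_A\cup R_B$.* Both $A'$ and $B'$ are nonempty, so $c_A$ and $c_B$ are nonzero by induction. Now $X_v$ is either fixed or belongs to $X_{R_0}$. The coefficient of $\epsilon_v$ vanishes, and the coefficient of $\epsilon_v^2$ is

$$
E\big[\bar S_A\bar S_B(H_2+H_1^2/2)\big]-E[\bar S_AH_1]\,E[\bar S_BH_1].
$$

In the first expectation, only the terms containing both $S_{A'}$ and $S_{B'}$ survive. They contribute $c_Ac_B(Ez_v^2-1)$. The product that is subtracted equals $c_Ac_B(Ez_v)^2$. The coefficient is therefore

$$
c_Ac_B\{\operatorname{Var}(z_v)-1\}.
$$

It remains to check the last factor. Since $v\notin R_A$, the connecting walk first uses a deleted arc to enter $v$ from a parent. It then follows arcs forward until it meets a collider or ends. It cannot end first, since $v\notin R_B$. Hence either $v\in C$ or $v$ has a descendant in $C$. If $v\in C$, the last factor is $-1$. Otherwise it is nonzero by lemma 4. □

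**Theorem 4.** *Under condition A, the quadrature network is faithful to $G$ for Lebesgue almost every parameter vector.*

**Proof.** The network factorizes over $G$, so every d-separation gives a conditional independence. Suppose that nodes $u$ and $v$ are d-connected given $C$. By lemma 5, $\operatorname{Cov}_C(\varphi_u,\varphi_v)$ is a nonzero analytic function, so it vanishes only on a null set of parameters. The covariance is continuous in the conditioning values, and the density is positive. Hence $X_u$ and $X_v$ are conditionally dependent outside that null set. There are finitely many triples $(u,v,C)$, and any two d-connected sets contain a d-connected pair of nodes. □
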